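# Logarithmic Aging of Transport-Regularized Adversarial Particle Filters in Unstable Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The adversarial transform particle filter (ATPF) moves its forecast particles by minimizing a squared maximum mean discrepancy (MMD) from the posterior plus $\lambda$ times a quadratic transport cost. Its known guarantees concern a single cycle. In this paper, we determine how far accuracy extends in time for linear Gaussian models whose evolution matrix is unstable and has no eigenvalue on the unit circle. We give the filter the exact posterior as its target, a fixed bounded kernel such as the Gaussian, optimal placement of its particles, and no inflation. As $\lambda\to0$ and the ensemble size grows, at any relative speeds, the ensemble at time $t$ approximates the nonnegative Beurling lasso of the posterior with a penalty of order $\lambda\log t$. The error at time $t$ therefore vanishes if and only if $\lambda\log t\to0$. Under an alignment condition, which holds in dimension one and for all expanding dynamics, we find the exact penalty and the logarithm of the filter's lifetime to leading order. We also show that no bounded class of test functions gives a lifetime beyond $\exp(O(1+1/\lambda))$ in an unstable linear Gaussian model, provided that training does no worse than the identity map. With an exact target and exact minimization, one additional quadratic test function restores a time-uniform error bound.

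## 1 Introduction

Data assimilation repeats its forecast and analysis steps for as long as observations arrive, so a useful error bound should not deteriorate with time. Unstable dynamics is the demanding case, because each forecast amplifies what the preceding analysis left uncorrected. In linear Gaussian models, the Kalman filter handles this under detectability (Anderson and Moore, 1979). Time-uniform bounds are also known for the ensemble Kalman filter (EnKF) with unstable scalar signals (Del Moral and Horton, 2023). In the other direction, Kelly et al. (2015) constructed a nonlinear model on which the EnKF diverges.

Several recent filters replace the Kalman update by a map trained with the maximum mean discrepancy (MMD). In the adversarial transform particle filter (ATPF) of Gong et al. (2025), the map pushes the forecast ensemble toward an importance sampling estimate of the posterior. An optimal transport (OT) penalty with weight $\lambda$ discourages large moves, and the authors suggest that it improves stability without harming consistency. Their theorems bound the error of one unregularized analysis step and one forecast step. Related MMD filters are due to Zeng and Jiang (2026) and Zeng et al. (2026), the latter with a one-step error bound. Jorgensen et al. (2026) prove propagation of chaos for regular transport filters over a fixed horizon. To our knowledge, neither a time-uniform bound nor a long-time lower bound is available for the regularized ATPF.

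In this paper, we describe this filter at all times in a model where the exact filter is stationary. The model is linear Gaussian and unstable, with no eigenvalue on the unit circle. The target is exact, the kernel is fixed and bounded, the particles are placed optimally, and inflation is off. Let $Q$ be the centered posterior, and consider its nonnegative Beurling lasso (Azaïs et al., 2015; De Castro et al., 2021),

$$
\pi_\theta=\arg\min_{\pi\ge0}\big\{\mathrm{MMD}^2(\pi\|Q)+2\theta|\pi|\big\},\tag{1}
$$

where $\pi$ ranges over finite nonnegative measures and $|\pi|$ is total mass. As $\theta$ grows, $\pi_\theta$ moves from $Q$ to the zero measure. We prove that, for small $\lambda$ and large ensembles, the centered ensemble at time $t$ is close in MMD to $\pi_\theta$ with $\theta$ of order $\lambda\log t$. Under an alignment condition,

$$
\theta=\gamma\lambda\log t
$$

for an explicit noise variance $\gamma$, simultaneously for all $t\ge1$. Thus elapsed time acts as a lasso penalty, and the ensemble size does not enter the limit.

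The reason is that a bounded loss pays only a bounded price to retrieve a particle. If $\theta$ measures the marginal value of mass, the analysis step retrieves the particles within distance $\sqrt{2\theta/\lambda}$ and leaves the others behind. In the aligned case, noise carries a particle past this radius with probability about $\exp(-\theta/(\gamma\lambda))$, and the instability makes the loss permanent. Each loss raises $\theta$ and so delays the next one. We call this aging, after the similar slowing in trap models (Bouchaud, 1992).

Some ingredients have precedents. Particles stranded far from the target are a known difficulty for MMD flows (Arbel et al., 2019). A multiplier on mass determines a maximal transport distance in optimal partial transport (Caffarelli and McCann, 2010). The exponential time scale is that of small-noise exit problems (Freidlin and Wentzell, 2012). Limited controls are known to fail to stabilize noisy unstable systems (Nair and Evans, 2004; Cetinkaya and Kishida, 2021). What is new here is the law for the whole interacting ensemble, whose exit boundary depends on its own past losses.

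Section 2 introduces the model and the filter. Section 3 states the aging law, a lower bound for all bounded test functions, and three time-uniform upper bounds. Section 4 works out an example, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 State-Space Models and the Regularized Filter

### 2.1 Linear Gaussian State-Space Models

Consider the state-space model on $\mathbb R^d$ given by

$$
x_t=Ax_{t-1}+\eta_t,\qquad y_t=Hx_t+\varepsilon_t,
$$

with independent noises $\eta_t\sim\mathcal N(0,\Sigma)$ and $\varepsilon_t\sim\mathcal N(0,\Sigma_y)$. Throughout, $\Sigma$ and $\Sigma_y$ are positive definite and $(A,H)$ is detectable. Let $\Pi$ be the steady-state analysis covariance of the Kalman filter, and let $x_0\sim\mathcal N(0,\Pi)$. By standard Kalman theory (Anderson and Moore, 1979), the posterior is $Q_t=\mathcal N(\bar x_t,\Pi)$, where $\bar x_0=0$ and

$$
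\bar x_t=A\bar x_{t-1}+J_t,\qquad J_t\sim\mathcal N(0,\Xi),\qquad \Xi=A\Pi A^T+\Sigma-\Pi\succeq0 .
$$

The increment $J_t$ is independent of $y_{1:t-1}$. We write

$$
Q=\mathcal N(0,\Pi),\qquad \Gamma=\Sigma+\Xi,\qquad \gamma=\|\Gamma\|_{\mathrm{op}} .
$$

### 2.2 Kernel ATPF with Optimal Transport Regularization

Let $K(x-y)$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. For a finite signed measure $\nu$, write $K\nu=K*\nu$, so that $\mathrm{MMD}(\mu\|\nu)=\|K\mu-K\nu\|_{\mathcal H}$. The filter has $N$ particles and starts from a deterministic ensemble with $N^{-1}\sum_i|z_0^i|^2\le C_0$, where $C_0$ is fixed. Each cycle has two steps.

**Step 1 (forecast).** Set $x_t^i=Az_{t-1}^i+\eta_t^i$, with fresh independent noises $\eta_t^i\sim\mathcal N(0,\Sigma)$.

**Step 2 (analysis).** Set $z_t^i=G_t(x_t^i)$, where $G_t$ is trained on the objective

$$
\mathcal L_t(z)=\mathrm{MMD}^2\Big(\frac1N\sum_i\delta_{z^i}\,\Big\|\,Q_t\Big)+\frac\lambda N\sum_i|z^i-x_t^i|^2,\qquad\lambda>0.\tag{2}
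$$

This is the empirical objective in Section 3.2 of Gong et al. (2025), with the importance sampling target replaced by the exact posterior. As in their empirical objective, the penalty is evaluated on the filter's own forecast particles. Inflation is omitted unless stated otherwise.

The analysis does not use future information. Formally, $z_t$ is adapted to a filtration $(\mathscr F_t)$, and $J_t,\eta_t^1,\dots,\eta_t^N$ are $\mathscr F_t$-measurable, mutually independent, and independent of $\mathscr F_{t-1}$. In the centered coordinates $u_t^i=z_t^i-\bar x_t$ and $v_t^i=x_t^i-\bar x_t$,

$$
v_t^i=Au_{t-1}^i+\xi_t^i,\qquad \xi_t^i=\eta_t^i-J_t\sim\mathcal N(0,\Gamma).\tag{3}
$$

Note that $J_t$ is shared by all particles. We write $\hat Q_t=N^{-1}\sum_i\delta_{z_t^i}$ for the ensemble and $\mu_t=N^{-1}\sum_i\delta_{u_t^i}$ for its centered version.

## 3 Theoretical Properties

### 3.1 The Aging Law

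We begin with the assumptions on the kernel and on training.

**Assumption 1 (Kernel).** $K$ is continuous, nonnegative and positive definite, with $K(0)=1$. It vanishes at infinity, and its spectral measure has full support.

Gaussian, Matérn and inverse multiquadric kernels of fixed bandwidth qualify. The assumption implies that $\mathcal H\subset C_0(\mathbb R^d)$, that $\|f\|_\infty\le\|f\|_{\mathcal H}$, and that $\nu\mapsto K\nu$ is injective.

**Assumption 2 (Particlewise optimality).** At every time $t$, relocating a single particle of $z_t$ cannot decrease $N\mathcal L_t$ by more than $\epsilon\ge0$.

This holds with $\epsilon=0$ when (2) is minimized over a class of maps that can send the forecast particles to arbitrary positions. It still holds if the target is replaced at each time by an estimate within MMD distance $\epsilon/4$ of $Q_t$.

**Assumption 3 (Instability).** $A$ has an eigenvalue of modulus greater than one, and none of modulus one.

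**Assumption 4 (Alignment).** Some unit vector $\phi$ satisfies $\Gamma\phi=\gamma\phi$ and $|A^n\phi|\ge1$ for all $n\ge0$.

Assumption 4 is used only to identify the exact constant. It holds whenever $|Ax|\ge|x|$ for all $x$, so it follows from Assumption 3 when $d=1$. It also follows from Assumption 3 when $A$ is normal and $\Sigma$ and $H^T\Sigma_y^{-1}H$ are positive multiples of the identity, since $\Gamma$ is then an increasing function of $A^TA$. Stable modes are allowed in that case.

For the lasso path (1), define

$$
\kappa=\max_xKQ(x)\in(0,1],\qquad m(\theta)=|\pi_\theta|,\qquad\mathcal E(\theta)=\mathrm{MMD}(\pi_\theta\|Q).
$$

Lemma 1 in Appendix A shows that $m$ decreases continuously and strictly from $1$ to $0$ on $[0,\kappa]$, and that $\pi_\theta=0$ for $\theta\ge\kappa$. It also shows that $\mathcal E$ is continuous and nondecreasing, with $\mathcal E(0)=0$ and $\mathcal E(\theta)\ge\min(\theta,\kappa)$.

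Let $\hat m_t$ be the fraction of particles within distance $\lambda^{-1/4}$ of $\bar x_t$. Unless stated otherwise, limits are taken as

$$
\lambda\to0,\qquad N\to\infty,\qquad\epsilon\to0,\tag{4}
$$

with the model and the kernel fixed. No relation among the three speeds is required.

**Theorem 1 (Aging law).** *Under Assumptions 1–3, there are a constant $\gamma_*\in(0,\gamma]$, depending only on the state-space model, and random variables $\theta_t\in[0,\kappa]$ with the following properties in the limit (4).*

*(a) We have $\sup_{t\ge1}\{\mathrm{MMD}(\mu_t\|\pi_{\theta_t})+|\hat m_t-m(\theta_t)|\}\to0$.*

*(b) For each $\Delta>0$, with probability tending to one,*

$$
\min(\gamma_*\lambda\log t,\kappa)-\Delta\le\theta_t\le\gamma\lambda\log t+\Delta\qquad\text{for all }t\ge1.
$$

*(c) If Assumption 4 also holds, we may take $\gamma_*=\gamma$. In that case,*

$$
\sup_{t\ge1}\mathrm{MMD}\big(\mu_t\,\|\,\pi_{\gamma\lambda\log t}\big)\to0\quad\text{in probability}.
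$$

The constant $\gamma$ involves both sources of noise. The cheapest way to lose a particle combines a large forecast noise with a large opposite move of the posterior mean. The theorem gives the following sharp limit on the horizon.

**Corollary 1 (Error and lifetime).** *Under Assumptions 1–3, in the limit (4),*

$$
\mathrm{MMD}(\hat Q_t\|Q_t)\ge\min(\gamma_*\lambda\log t,\kappa)-o_P(1)\quad\text{uniformly in }t\ge1.
$$

*For deterministic times $t$ that may depend on $(\lambda,N,\epsilon)$, the error $\mathrm{MMD}(\hat Q_t\|Q_t)$ tends to zero in probability if and only if $\lambda\log t\to0$.*

*If Assumption 4 also holds, then for each $m_0\in(0,1)$,*

$$
\sup_{t\ge1}\big|\mathrm{MMD}(\hat Q_t\|Q_t)-\mathcal E(\gamma\lambda\log t)\big|\to0,\qquad
\lambda\log\inf\{t\ge1:\hat m_t\le m_0\}\to\frac{m^{-1}(m_0)}{\gamma},
$$

*both in probability.*

Thus, for the regularized filter, the one-step bounds of Gong et al. (2025) have no time-uniform counterpart in these models. The obstruction is present with a perfect target, perfect optimization and arbitrarily many particles.

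### 3.2 A Lower Bound for All Bounded Test Functions

One might hope to avoid aging through an adaptive bandwidth, a neural discriminator, or a restricted class of maps. Suppose that the test functions are bounded by $B$, as in Assumption 2 of Gong et al. (2025). The empirical MMD is then at most $2B$, whatever the target. If the trained map attains an objective no larger than that of the identity map, then

$$
\frac1N\sum_i|z_t^i-x_t^i|^2\le\frac{4B^2}{\lambda}\qquad\text{for all }t.\tag{5}
$$

The next theorem uses this inequality in place of Assumptions 1–4.

**Theorem 2 (Bounded test functions).** *Suppose that $A$ has an eigenvalue of modulus greater than one, and that an adapted analysis step satisfies (5). There are $c,C>0$, depending only on the state-space model, such that for all $N\ge1$, $\lambda>0$ and $t\ge2$,*

$$
\mathbb E\,\hat Q_t\big\{x:|x-\bar x_t|\le c\sqrt{\log t}\big\}\le\frac{C(1+B^2/\lambda)}{\log t}.
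$$

*The same bound holds for the probability that the ensemble mean is within $c\sqrt{\log t}$ of $\bar x_t$. This second statement remains valid with multiplicative inflation about the ensemble mean.*

For fixed $\lambda$, essentially the whole ensemble eventually leaves the posterior, uniformly in $N$. Theorem 1 shows that the order $1/\lambda$ of the logarithmic lifetime is attained.

### 3.3 Time-Uniform Bounds

Aging disappears if we remove the instability, the sequential training, or the boundedness of the test functions.

**Proposition 1 (Three time-uniform regimes).** *Let Assumption 1 hold. The constant $C$ below depends only on the state-space model and $C_0$.*

*(a) If all eigenvalues of $A$ have modulus less than one and Assumption 2 holds, then $\sup_{t\ge1}\mathbb E\,\mathrm{MMD}(\hat Q_t\|Q_t)\to0$ in the limit (4).*

*(b) For any $A$, let $z_1,\dots,z_T$ jointly minimize $\sum_{t\le T}\mathcal L_t$ over all particle positions, with the realized noises held fixed. Then, for every $T$,*

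$$
\frac1T\sum_{t\le T}\mathbb E\,\mathrm{MMD}^2(\hat Q_t\|Q_t)\le C(\lambda+N^{-1}).
$$

*(c) For any $A$ and $\lambda\le1$, let each $z_t$ sequentially minimize*

$$
\mathcal L_t(z)+\Big(\frac1N\sum_i|z^i-\bar x_t|^2-\operatorname{tr}\Pi\Big)^2
$$

*over all particle positions. Then $\sup_{t\ge1}\mathbb E\,\mathrm{MMD}^2(\hat Q_t\|Q_t)\le C(\lambda+N^{-1})$.*

Part (b) is the joint optimization of Gong et al. (2025), written with the squared MMD. It uses future observations, so it is an offline method. By contrast, under Assumptions 1–3, the sequential time average tends to $\|KQ\|_{\mathcal H}^2>0$ when $\lambda\log T\to\infty$.

Part (c) is an online repair that adds the single unbounded test function $|x-\bar x_t|^2$. Second-moment corrections appear in Lei and Bickel (2011) and Zeng and Jiang (2026). Here such a term is enough to prevent aging.

## 4 A Scalar Example

Let $d=1$, $|A|>1$ and $K(x)=\exp(-x^2/2)$. Then $KQ(x)=\kappa\exp(-x^2/(2+2\Pi))$ with $\kappa=(1+\Pi)^{-1/2}$, and

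$$
\pi_\theta=(\kappa-\theta)\delta_0\qquad\text{for }\ \frac{\kappa\Pi}{1+\Pi}\le\theta\le\kappa .
$$

To check this, put $y=\exp(-x^2/2)$. The function $K\pi_\theta-KQ+\theta$ becomes $(\kappa-\theta)y-\kappa y^{1/(1+\Pi)}+\theta$. It is convex in $y$, vanishes at $y=1$, and has nonpositive derivative there. It is therefore nonnegative on $(0,1]$, which verifies the optimality conditions (6) below.

Late in the filter's life, the surviving particles thus concentrate at the posterior mean, and their fraction falls linearly in $\log t$. For $A=2$ and $H=\Sigma=\Sigma_y=1$, we have $\Pi=(1+\sqrt5)/4$ and $\gamma=3\Pi+2$. The limiting fraction reaches zero at $\lambda\log t=\kappa/\gamma\approx0.168$.

## 5 Conclusion and Discussion

In the unstable linear Gaussian models of Theorem 1, the regularized kernel ATPF with optimally placed particles follows the lasso path of the posterior on the time scale $\log t\asymp1/\lambda$. More particles do not slow this process at leading order, while one quadratic test function prevents it.

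Several questions remain. Theorem 1 gives no rate for its error terms, and without Assumption 4 it determines the penalty only up to a constant factor. Gradient training need not satisfy Assumption 2, in which case only Theorem 2 applies. We do not obtain a lower bound for the random walk $A=I$, where escaped particles can return. The mechanism also needs room for particles to escape, so our results make no claim about the dissipative Lorenz systems used by Gong et al. (2025).

## References

Anderson, B. D. O. and Moore, J. B. (1979). *Optimal Filtering*. Prentice-Hall.

Arbel, M., Korba, A., Salim, A. and Gretton, A. (2019). Maximum mean discrepancy gradient flow. *NeurIPS* 32.

Azaïs, J.-M., De Castro, Y. and Gamboa, F. (2015). Spike detection from inaccurate samplings. *Appl. Comput. Harmon. Anal.* 38.

Bouchaud, J.-P. (1992). Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France* 2.

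Caffarelli, L. A. and McCann, R. J. (2010). Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.* 171.

Cetinkaya, A. and Kishida, M. (2021). Instabilizability conditions for continuous-time stochastic systems under control input constraints. arXiv:2107.09882.

De Castro, Y., Gadat, S., Marteau, C. and Maugis-Rabusseau, C. (2021). SuperMix: Sparse regularization for mixtures. *Ann. Statist.* 49.

Del Moral, P. and Horton, E. (2023). A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters. *Ann. Appl. Probab.* 33.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

Gong, C., Lin, W. and Zhang, C. (2025). Adversarial transform particle filters. arXiv:2502.06165.

Jorgensen, F. J. N., Baptista, R., Hoffmann, F. and Marzouk, Y. (2026). Quantitative Wasserstein propagation of chaos for transport ensemble filters. arXiv:2606.25346.

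Kelly, D., Majda, A. J. and Tong, X. T. (2015). Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. *Proc. Natl. Acad. Sci. USA* 112.

Lei, J. and Bickel, P. (2011). A moment matching ensemble filter for nonlinear non-Gaussian data assimilation. *Mon. Weather Rev.* 139.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43.

Zeng, D. and Jiang, L. (2026). Ensemble transport filter via optimized maximum mean discrepancy. *J. Comput. Phys.* 548, 114582.

Zeng, D., Jiang, L., Sun, S. and Xiao, D. (2026). Coupling-informed transport maps for Bayesian filtering in nonlinear dynamical systems. arXiv:2605.13174.

## Appendix A Proofs

### A.1 The Lasso Path

**Lemma 1.** *Under Assumption 1, problem (1) has a unique solution for each $\theta\ge0$. The functions $m$ and $\mathcal E$ have the properties stated in Section 3.1, and $\theta\mapsto K\pi_\theta$ is continuous in $\mathcal H$.*

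*Moreover, there is a function $\omega$ with $\omega(\alpha)\to0$ as $\alpha\to0$ and the following property. Let $\pi\ge0$ have mass at most one, let $\theta\in[0,\kappa]$, and put $g=K\pi-KQ+\theta$. If $g\ge-\alpha$ everywhere and $g\le\alpha$ holds $\pi$-almost everywhere, then*

$$
\|K\pi-K\pi_\theta\|_{\mathcal H}+\big||\pi|-m(\theta)\big|\le\omega(\alpha).
$$

*Proof.* Clearly $\pi_0=Q$. For $\theta>0$, a minimizing sequence has bounded mass, so a subsequence converges vaguely. Its embeddings converge weakly in $\mathcal H$ because $\mathcal H\subset C_0$. Both terms of (1) are lower semicontinuous along it, so a minimizer exists. Injectivity of $\nu\mapsto K\nu$ makes the objective strictly convex, which gives uniqueness. Comparison with $\pi=Q$ gives $m\le1$.

Replacing $\pi$ by $\pi'$ changes the objective by $2\int g\,d(\pi'-\pi)+\|K\pi'-K\pi\|_{\mathcal H}^2$. Hence $\pi=\pi_\theta$ if and only if

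$$
g\ge0\ \text{ everywhere},\qquad g=0\quad\pi\text{-almost everywhere}.\tag{6}
$$

It follows that $\pi_\theta=0$ exactly when $\theta\ge\kappa$, and that

$$
\theta=-\min_x(K\pi_\theta-KQ)(x)\qquad\text{for }\theta\in[0,\kappa].\tag{7}
$$

In particular, $\mathcal E(\theta)\ge\min(\theta,\kappa)$.

Now let $(\pi,\theta)$ satisfy the approximate conditions of the lemma, and let $g'=K\pi_{\theta'}-KQ+\theta'$. Then $\int g\,d(\pi_{\theta'}-\pi)\ge-2\alpha$ and $\int g'\,d(\pi-\pi_{\theta'})\ge0$. Adding these gives

$$
\|K\pi-K\pi_{\theta'}\|_{\mathcal H}^2\le(\theta-\theta')\big(m(\theta')-|\pi|\big)+2\alpha.\tag{8}
$$

Take $\pi=\pi_\theta$ and $\alpha=0$. Then (8) shows that $m$ is nonincreasing and that $K\pi_\theta$ is continuous. If $m(\theta)=m(\theta')$ with $\theta,\theta'\in[0,\kappa]$, it gives $\pi_\theta=\pi_{\theta'}$, so $\theta=\theta'$ by (7). For $\theta<\theta'$, optimality gives $\mathcal E(\theta)^2+2\theta m(\theta)\le\mathcal E(\theta')^2+2\theta m(\theta')$, so $\mathcal E$ is nondecreasing.

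Finally, let $(\pi^n,\theta_n)$ satisfy the approximate conditions with $\alpha_n\to0$ and $\theta_n\to\theta$. By (8), $K\pi^n\to K\pi_\theta$. Every vague limit point of $\pi^n$ is therefore $\pi_\theta$, and $\liminf|\pi^n|\ge m(\theta)$. If $\theta=0$, this already gives $|\pi^n|\to1$. If $\theta>0$, then $KQ\ge\theta_n-\alpha_n$ holds $\pi^n$-almost everywhere, because $K\pi^n\ge0$. So $\pi^n$ is eventually supported in the compact set $\{KQ\ge\theta/2\}$, and again $|\pi^n|\to m(\theta)$.

The choice $\pi^n=\pi_{\theta_n}$ proves that $m$ is continuous. Compactness of $[0,\kappa]$ then gives $\omega$. ∎

### A.2 One Analysis Step

Rescale the variables in (3) as $U=\sqrt\lambda\,u$, $V=\sqrt\lambda\,v$ and $\zeta=\sqrt\lambda\,\xi$, so that $V_t^i=AU_{t-1}^i+\zeta_t^i$. Put

$$
r_{\max}=\sqrt{2\kappa}\le\sqrt2,\qquad p(r)=m(r^2/2),\qquad S_t=\{i:|u_t^i|\le\lambda^{-1/4}\}.
$$

The function $p$ is continuous and nonincreasing, and it is strictly decreasing on $[0,r_{\max}]$. We call the particles in $S_t$ *captured*.

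**Lemma 2 (Capture radius).** *Under Assumptions 1 and 2, there is a deterministic $\delta$, tending to zero in the limit (4), with the following property. For each $t\ge1$ there is an $\mathscr F_t$-measurable $r_t\in[0,r_{\max}]$ such that:*

*(a) if $i\in S_t$, then $|U_t^i|\le\delta$ and $|V_t^i|\le r_t+\delta$;*

*(b) if $i\notin S_t$, then $|U_t^i-V_t^i|\le\delta$ and $|V_t^i|\ge r_t-\delta$;*

*(c) $\big||S_t|/N-p(r_t)\big|\le\delta$ and $\mathrm{MMD}(\mu_t\|\pi_{r_t^2/2})\le\delta$.*

*Proof.* Drop the index $t$. Let $\mathbb B$ be the closed ball of radius $\lambda^{-1/4}$ about the origin, and put

$$
\alpha=\max\Big\{\epsilon+\frac2N,\ \sqrt\lambda,\ \sup_{x\notin\mathbb B}KQ(x),\ \sup_x\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}K(y-x)\,dy\Big\}.
$$

Since $K$ and $KQ$ vanish at infinity, $\alpha\to0$. We may assume $\alpha\le1$.

Let $f=K\mu-KQ$. Moving particle $i$ to $y$ changes $N\cdot\mathrm{MMD}^2$ by $2f(y)-2f(u^i)+\frac2N(1-K(y-u^i))$. Assumption 2 thus gives

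$$
2f(u^i)+\lambda|u^i-v^i|^2\le2f(y)+\lambda|y-v^i|^2+\alpha\qquad\text{for all }i,y.\tag{9}
$$

Average this over $y\in v^i+\mathbb B$. The average of $f\le K\mu$ is at most $\alpha$, and $\lambda|y-v^i|^2\le\sqrt\lambda\le\alpha$. Hence

$$
2f(u^i)+|U^i-V^i|^2\le4\alpha.\tag{10}
$$

Write $\mu=\pi+\pi'$, where $\pi$ is the restriction of $\mu$ to $\mathbb B$. For $i\notin S$, we have $KQ(u^i)\le\alpha$, so (10) gives $2K\mu(u^i)+|U^i-V^i|^2\le6\alpha$. Therefore

$$
|U^i-V^i|\le3\sqrt\alpha\quad(i\notin S),\qquad\|K\pi'\|_{\mathcal H}^2\le\int K\mu\,d\pi'\le3\alpha.\tag{11}
$$

Define $\theta=\max(0,-\min_{\mathbb B}f)$ and $r=\sqrt{2\theta}$. Since $f\ge-KQ$, we have $\theta\le\kappa$. We also have $f\ge-\alpha$ outside $\mathbb B$, so $f+\theta\ge-\alpha$ everywhere.

For $i\in S$, we have $|U^i|\le\lambda^{1/4}\le\sqrt\alpha$, and (10) gives $|U^i-V^i|^2\le r^2+4\alpha\le6$. Thus $|V^i|\le r+3\sqrt\alpha$.

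It remains to show that

$$
f(u^i)+\theta\le8\sqrt\alpha\quad(i\in S),\qquad|V^i|\ge r-3\sqrt\alpha\quad(i\notin S).\tag{12}
$$

If $\theta=0$, the first claim follows from (10) and the second is trivial. Otherwise apply (9) at a point $y\in\mathbb B$ with $f(y)=-\theta$. For $i\in S$, we have $\sqrt\lambda|y-u^i|\le2\sqrt\alpha$, so

$$
2\big(f(u^i)+\theta\big)\le\alpha+4\alpha+4\sqrt{6\alpha}\le16\sqrt\alpha .
$$

For $i\notin S$, we get

$$
-2\alpha\le2f(u^i)\le-r^2+(|V^i|+\sqrt\alpha)^2+\alpha ,
$$

so $r\le|V^i|+3\sqrt\alpha$. This proves (12).

By (11), $0\le K\pi'\le\sqrt{3\alpha}$. Hence $K\pi-KQ+\theta=f+\theta-K\pi'$ satisfies the conditions of Lemma 1 with tolerance $8\sqrt\alpha$. All claims follow with $\delta=3\sqrt\alpha+\omega(8\sqrt\alpha)$. ∎

Set $r_0=0$, and enlarge $\delta$ so that $\delta\ge C_0\sqrt\lambda$. By Markov's inequality, the first inequalities in (a) and (c) then also hold at $t=0$.

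The radius depends on the whole ensemble. The next lemma shows that it can rise appreciably above a level only if many particles receive noise of that size.

**Lemma 3 (Barrier).** *In the setting of Lemma 2, let $0\le s<t$ and $r_s\le\bar r$. Let $\mathcal D$ be the set of $i$ such that $|\zeta_n^i|\ge\bar r-(1+\|A\|)\delta$ for some $n\in(s,t]$. Then*

$$
p(r_t)\ge p(\bar r)-|\mathcal D|/N-2\delta .
$$

*Proof.* Let $s'$ be the last time in $[s,t]$ with $r_{s'}\le\bar r$. If $n\in(s',t]$ and $i\in S_{n-1}\setminus\mathcal D$, then

$$
|V_n^i|\le\|A\|\delta+|\zeta_n^i|<\bar r-\delta<r_n-\delta .
$$

By Lemma 2(b), $i\in S_n$. Thus $S_t\supset S_{s'}\setminus\mathcal D$. Now apply Lemma 2(c) at times $s'$ and $t$. ∎

### A.3 Proof of Theorem 1

Take $\theta_t=r_t^2/2$. Part (a) is Lemma 2(c). Below, constants are fixed before the limit (4) is taken, and inequalities involving $\delta$, $\lambda$ or $1/N$ are asserted once these are small enough. We use the Chernoff bound

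$$
\mathbb P(|\xi_t^i|\ge x)\le(1-\vartheta)^{-d/2}\exp\big(-\vartheta x^2/(2\gamma)\big),\qquad0<\vartheta<1.\tag{13}
$$

**Step 1: the upper bound.** We claim that, for $\tau\ge0$ and $r'>\sqrt{2\gamma\tau}$,

$$
\mathbb P\big(r_t\le r'\text{ for all }t\le\exp(\tau/\lambda)\big)\to1.\tag{14}
$$

We may assume $r'<r_{\max}$. Fix $\bar r\in(\sqrt{2\gamma\tau},r')$, and form the set $\mathcal D$ of Lemma 3 for the interval $(0,\exp(\tau/\lambda)]$. A union bound over time and (13), with $\vartheta$ close to one, give $\mathbb E|\mathcal D|/N\to0$. Lemma 3 with $s=0$ then gives $p(r_t)\ge p(\bar r)-o_P(1)$ simultaneously for all these $t$. Since $p(\bar r)>p(r')$, (14) follows.

**Step 2: losses are permanent.** Split $\mathbb R^d$ into the stable and unstable subspaces of $A$, and choose adapted norms on them. After rescaling, this gives seminorms $|\cdot|_-$ and $|\cdot|_+$ and constants $b<1<a$ and $C_1$ such that

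$$
|Ax|_-\le b|x|_-,\qquad|Ax|_+\ge a|x|_+,\qquad\max(|x|_-,|x|_+)\le|x|\le C_1(|x|_-+|x|_+).
$$

In both cases of Lemma 2, $|U_t^i|_-\le b|U_{t-1}^i|_-+|\zeta_t^i|+\delta$. Hence

$$
\sup_t\mathbb E\frac1N\sum_i|U_t^i|_-\le\sqrt{C_0\lambda}+\frac{\sqrt{\lambda\operatorname{tr}\Gamma}+\delta}{1-b}\to0.\tag{15}
$$

Fix $M\ge3$, and call particle $i$ *lost* at time $t$ if $|U_t^i|_+\ge M$. A lost particle is not captured. Let $a_1=(1+a)/2$. Suppose that $i$ is lost at time $t$ and that

$$
|\zeta_{t+n}^i|\le\tfrac14(a-1)Ma_1^{n-1}\qquad\text{for all }n\ge1.
$$

If $|U_{t+n-1}^i|_+\ge Ma_1^{n-1}$, then

$$
|V_{t+n}^i|_+\ge Ma_1^n+\tfrac14(a-1)M>r_{\max}+\delta .
$$

So case (b) of Lemma 2 applies, and $|U_{t+n}^i|_+\ge Ma_1^n$. By induction, the particle stays lost forever.

Summing (13) with $\vartheta=1/2$ over $n$, we find that a particle lost at time $t$ ever ceases to be lost with conditional probability, given $\mathscr F_t$, at most

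$$
q=\exp(-c_1M^2/\lambda),\qquad c_1=\frac{(a-1)^2}{100\gamma}.\tag{16}
$$

**Step 3: an escape event.** We choose vectors $h_1,h_2$ and set

$$
\psi=\Xi h_1,\qquad\phi=\Xi h_1+\Sigma h_2,\qquad1/\gamma_*=h_1^T\Xi h_1+h_2^T\Sigma h_2 .
$$

We need $|\psi|<1$ and $|A^n\phi|\ge1$ for all $n\ge0$.

- Under Assumption 4, take its vector $\phi$ and put $h_1=h_2=\phi/\gamma$. Then $\gamma_*=\gamma$. Also $|\psi|\le\|\Xi\|/\gamma<1$, since $\Sigma$ is positive definite.
- Otherwise, take a nonzero vector $\phi$ in the unstable subspace, scaled so that $\inf_{n\ge0}|A^n\phi|\ge1$. Put $h_1=0$ and $h_2=\Sigma^{-1}\phi$. Then $\gamma_*\le\|\Sigma\|\le\gamma$.

In both cases $|\phi|_+>0$, since $A^n\phi$ does not tend to zero.

Fix $\tau>0$ and $0<r_*<\min(\sqrt{2\gamma_*\tau},r_{\max})$. Choose the following constants in order.

1. Choose $\rho$ with $r_*<\rho<\min(\sqrt{2\gamma_*\tau},r_{\max})$, and put $I=\rho^2/(2\gamma_*)<\tau$.
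2. Choose $\bar r,r'$ with $\max(r_*,\rho|\psi|)<\bar r<r'<\rho$.
3. Choose $M\ge3$ with $c_1M^2>I$.
4. Choose an integer $L\ge1$ with $\rho a^{L-1}|\phi|_+\ge M+1$, and put $C_L=2\sum_{n=0}^L\|A\|^n$.
5. Choose $\beta>0$ with $2\beta<\bar r-\rho|\psi|$, $\beta<p(\bar r)-p(r')$ and $C_L\beta<\min(\rho-r',1)$.

Write $\tilde J=\sqrt\lambda J$ and $\tilde\eta=\sqrt\lambda\eta$. Let $E_s^i$ be the intersection of three events:

- (i) $|\tilde J_{s+1}+\rho\psi|\le\beta$ and $|\tilde\eta_{s+1}^i-\rho(\phi-\psi)|\le\beta$;
- (ii) $|\tilde J_{s+n}|\le\beta$ and $|\tilde\eta_{s+n}^i|\le\beta$ for $2\le n\le L$;
- (iii) at most $\beta N$ indices $l\ne i$ have $\max_{1\le n\le L}|\tilde\eta_{s+n}^l|>\beta$.

These events are independent of one another and of $\mathscr F_s$. Events (ii) and (iii) have probability tending to one, the latter by Markov's inequality.

For $X\sim\mathcal N(0,\Theta)$ and a symmetric Borel set $F$, a change of measure and symmetry give

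$$
\mathbb P(X\in\Theta h+F)=e^{-h^T\Theta h/2}\,\mathbb E\big[\cosh(h^TX)\mathbf 1_F(X)\big]\ge e^{-h^T\Theta h/2}\,\mathbb P(X\in F).
$$

This remains valid for singular $\Theta$. Apply it to $-J_{s+1}$ with $h=\rho h_1/\sqrt\lambda$, and to $\eta_{s+1}^i$ with $h=\rho h_2/\sqrt\lambda$. We obtain

$$
\mathbb P(E_s^i)\ge\tfrac12\exp(-I/\lambda).\tag{17}
$$

We claim that if $r_s\le r_*$, $i\in S_s$ and $E_s^i$ occurs, then $i$ is lost at time $s+L$.

First we control the radius. All but $\beta N+1$ particles satisfy

$$
|\zeta_{s+n}^l|\le\rho|\psi|+2\beta<\bar r-(1+\|A\|)\delta\qquad(1\le n\le L).
$$

Lemma 3 gives $p(r_{s+n})\ge p(\bar r)-\beta-1/N-2\delta>p(r')$. Hence $r_{s+n}<r'$ for $1\le n\le L$.

Next we follow particle $i$. We have $|U_s^i|\le\delta$, $|\zeta_{s+1}^i-\rho\phi|\le2\beta$, and $|\zeta_{s+n}^i|\le2\beta$ for $2\le n\le L$. By induction on $n$, both $V_{s+n}^i$ and $U_{s+n}^i$ are within $C_L(\beta+\delta)$ of $\rho A^{n-1}\phi$. Indeed, at each step this bound on $V_{s+n}^i$ gives

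$$
|V_{s+n}^i|\ge\rho-C_L(\beta+\delta)>r'+\delta ,
$$

so case (b) of Lemma 2 applies and the analysis adds an error of at most $\delta$. At $n=L$, we get $|U_{s+L}^i|_+\ge M+1-C_L(\beta+\delta)\ge M$. This proves the claim.

**Step 4: the radius exceeds $r_*$ at most times.** Let $\ell_t$ be the fraction of particles lost at time $t$. On $\{r_s\le r_*\}$, the captured fraction is at least $p(r_*)-\delta\ge p(r_*)/2>0$. Combining (16), (17) and the claim gives

$$
\mathbb E\ell_{s+L}-\mathbb E\ell_s\ge\tfrac14p(r_*)\exp(-I/\lambda)\,\mathbb P(r_s\le r_*)-q .
$$

Sum over $1\le s\le n_0:=\lfloor\exp(\tau/\lambda)\rfloor$. The left side telescopes to at most $L$. Since $I<\tau$ and $I<c_1M^2$,

$$
\frac1{n_0}\sum_{s=1}^{n_0}\mathbb P(r_s\le r_*)\le\frac{4\exp(I/\lambda)}{p(r_*)}\Big(\frac L{n_0}+q\Big)\to0.\tag{18}
$$

**Step 5: from most times to all later times.** Fix an integer $L'\ge1$ with $a^{L'}r_*/(4C_1)\ge M$. By (18), there is a deterministic $s\in[1,n_0-L']$ such that the event

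$$
\{r_{s+n}>r_*\text{ for all }0\le n\le L'\}
$$

has probability tending to one. We work on this event.

Fix $\beta'=\min\{r_*/2,\ r_*/(4C_1),\ (a-1)r_*/(8C_1)\}$. Call particle $i$ *quiet* if $|U_s^i|_-\le\beta'$ and $|\zeta_{s+n}^i|\le\beta'$ for $1\le n\le L'$. By (15) and Markov's inequality, all but an $o_P(1)$ fraction of the particles are quiet.

A quiet particle captured during this window stays captured until its end, because $\|A\|\delta+\beta'<r_*-\delta$. So a quiet particle outside $S_{s+L'}$ is in case (b) of Lemma 2 throughout the window. It therefore satisfies

$$
|U_s^i|_+\ge\frac{r_*-2\delta}{C_1}-\beta'\ge\frac{r_*}{2C_1},\qquad|U_{s+n}^i|_+\ge a|U_{s+n-1}^i|_+-\beta'-\delta .
$$

Iterating,

$$
|U_{s+L'}^i|_+\ge a^{L'}\Big(\frac{r_*}{2C_1}-\frac{\beta'+\delta}{a-1}\Big)\ge\frac{a^{L'}r_*}{4C_1}\ge M ,
$$

so the particle is lost.

By Lemma 2(c), $\ell_{s+L'}\ge1-p(r_*)-o_P(1)$. By (16), the fraction of particles that are lost at this time and later cease to be lost is $o_P(1)$. Applying Lemma 2(c) again,

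$$
\sup_{t\ge n_0}p(r_t)\le p(r_*)+o_P(1).
$$

Recall that $r_*$ was arbitrary in its range and that $p$ is strictly decreasing there. Hence, for every $r<\min(\sqrt{2\gamma_*\tau},r_{\max})$,

$$
\mathbb P\big(r_t\ge r\text{ for all }t\ge\exp(\tau/\lambda)\big)\to1.\tag{19}
$$

**Step 6: uniformity in time.** Given $\Delta>0$, take a finite grid of values of $\tau$ covering $[0,\kappa/\gamma_*]$, with mesh at most $\Delta/(2\gamma)$. At each grid point, (14) and (19) give, with probability tending to one,

$$
\theta_t\le\gamma\tau+\Delta/2\ \text{ whenever }\lambda\log t\le\tau,\qquad
\theta_t\ge\min(\gamma_*\tau,\kappa)-\Delta/2\ \text{ whenever }\lambda\log t\ge\tau.
$$

The second bound is trivial at $\tau=0$. Rounding $\lambda\log t$ up and down to the grid proves (b) when $\lambda\log t\le\kappa/\gamma_*$. For larger $t$, the lower bound comes from the last grid point, and the upper bound follows from $\theta_t\le\kappa$.

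Under Assumption 4, we have $\gamma_*=\gamma$, so $\sup_t|\theta_t-\min(\gamma\lambda\log t,\kappa)|\to0$ in probability. Part (c) follows from (a) and the uniform continuity of $\theta\mapsto K\pi_\theta$. ∎

*Proof of Corollary 1.* By Theorem 1(a), $\mathrm{MMD}(\hat Q_t\|Q_t)=\mathcal E(\theta_t)+o(1)$ and $\hat m_t=m(\theta_t)+o(1)$, uniformly in $t$. The statements about the error follow from Theorem 1(b)–(c), the continuity of $\mathcal E$, and the facts $\mathcal E(0)=0$ and $\mathcal E(\theta)\ge\min(\theta,\kappa)$. Under Assumption 4, $\sup_t|\hat m_t-m(\gamma\lambda\log t)|\to0$ in probability. The limit of the hitting time follows because $m$ is strictly decreasing on $[0,\kappa]$. ∎

### A.4 Proof of Theorem 2

Choose a unit vector $w\in\mathbb C^d$ and $a\in\mathbb C$ with $w^*A=aw^*$ and $|a|>1$. Then

$$
w^*\Xi w=(|a|^2-1)\,w^*\Pi w+w^*\Sigma w>0 .
$$

So the real or imaginary part of $w^*J_s$ is a nondegenerate Gaussian variable. There are thus $c,c'>0$ such that, for all $t\ge2$ and $\Lambda=c\sqrt{\log t}$,

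$$
\mathbb P(|w^*J_s|>3\Lambda)\ge c't^{-1/2}.
$$

Draw an index $i$ uniformly at random, independently of everything else, and include it in all probabilities and in the filtration. Put $Y_s=w^*u_s^i$ and $D_s=z_s^i-x_s^i$. Then

$$
Y_s=aY_{s-1}-w^*J_s+w^*(\eta_s^i+D_s).
$$

Since (5) holds pathwise, $\mathbb E|D_\sigma|^2\le4B^2/\lambda$ at every finite random time $\sigma$ that does not depend on $i$. Let $\sigma_1<\sigma_2<\cdots$ be the times at which $|w^*J_s|>3\Lambda$. These are almost surely finite stopping times, determined by the sequence $(J_s)$.

For $\sigma=\sigma_k$, define

$$
W=\sum_{n\ge1}|a|^{-n}|\xi_{\sigma+n}^i+D_{\sigma+n}| .
$$

Minkowski's inequality gives

$$
(\mathbb EW^2)^{1/2}\le\frac{\sqrt{\operatorname{tr}\Gamma}+2B/\sqrt\lambda}{|a|-1}.
$$

For $s>\sigma$, the recursion gives $|Y_s|\ge|a|^{s-\sigma}(|Y_\sigma|-W)$. If $|Y_\sigma|>\Lambda$ and $W\le\Lambda(1-1/|a|)$, it follows that $|Y_s|>\Lambda$ for all $s>\sigma$. By Chebyshev's inequality, with $\chi=C'(1+B^2/\lambda)/\Lambda^2$ and $C'$ depending only on the model,

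$$
\mathbb P\big(|Y_{\sigma_k}|>\Lambda,\ |Y_s|\le\Lambda\text{ for some }s>\sigma_k\big)\le\chi,\qquad
\mathbb P\big(|\eta_{\sigma_k}^i+D_{\sigma_k}|>2\Lambda\big)\le\chi.\tag{20}
$$

Let $q_k=\mathbb P(|Y_{\sigma_k}|\le\Lambda)$, and now let $\sigma=\sigma_{k+1}$. Outside the two exceptional events in (20), at indices $k$ and $k+1$ respectively, $|Y_\sigma|\le\Lambda$ implies both

$$
|Y_{\sigma_k}|\le\Lambda\qquad\text{and}\qquad|aY_{\sigma-1}-w^*J_\sigma|\le3\Lambda .
$$

Since $|w^*J_\sigma|>3\Lambda$, the last inequality holds for at most one of the two values $\pm J_\sigma$. Given $\mathscr F_{s-1}$ and $\{\sigma=s\}$, the law of $J_s$ is symmetric. Therefore $q_{k+1}\le q_k/2+2\chi$, and so $q_k\le2^{1-k}+4\chi$.

Take $k=\lceil\log t\rceil$. Then $\mathbb P(\sigma_k>t)\le\mathbb E\sigma_k/t\le k/(c'\sqrt t)$. Using (20) once more,

$$
\mathbb P(|Y_t|\le\Lambda)\le\frac k{c'\sqrt t}+2^{1-k}+5\chi\le\frac{C(1+B^2/\lambda)}{\log t}.
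$$

As $|Y_t|\le|u_t^i|$, this proves the first statement.

The centered ensemble mean obeys the same recursion, with $\eta_s^i$ and $D_s$ replaced by their averages over $i$. These averages satisfy the same second-moment bounds, and inflation about the mean does not change the recursion. The same argument therefore proves the second statement. ∎

### A.5 Proof of Proposition 1

(a) In this case $|\cdot|_-$ is a norm, and (15) gives $\sup_t\mathbb E\,N^{-1}\sum_i|U_t^i|\to0$. By Lemma 2,

$$
\frac1N\sum_i|U_t^i|\ge\big(1-p(r_t)-\delta\big)_+(r_t-2\delta)_+ .
$$

Hence $\sup_t\mathbb P(r_t>r)\to0$ for each $r>0$. The claim follows because the error is at most $\mathcal E(r_t^2/2)+\delta$, and $\mathcal E$ is bounded and continuous with $\mathcal E(0)=0$.

(b) For a centered ensemble $u$, put

$$
\mathsf M(u)=\frac1N\sum_i|u^i|^2,\qquad
\mathsf R(u)=\mathrm{MMD}^2\Big(\frac1N\sum_i\delta_{u^i}\,\Big\|\,Q\Big)+\big(\mathsf M(u)-\operatorname{tr}\Pi\big)^2 .
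$$

For an independent sample from $Q$, we have $\mathbb E\,\mathsf R\le(1+2\operatorname{tr}\Pi^2)/N$. So there is a deterministic ensemble $u_*$ with $\mathsf R(u_*)\le C/N$, and hence $\mathsf M(u_*)\le C$. The competitor $z_t^i=\bar x_t+u_*^i$, used at all times, has $\mathbb E\mathcal L_t\le C/N+C\lambda$ by (3). Summing over $t$ and using joint minimality proves (b).

(c) Comparing $u_t$ with $u_*$ at time $t$ and using (3) gives

$$
\mathbb E\,\mathsf R(u_t)\le\frac CN+C\lambda\big(1+\mathbb E\,\mathsf M(u_{t-1})\big).\tag{21}
$$

Also $\mathsf M(u_t)\le\operatorname{tr}\Pi+\sqrt{\mathsf R(u_t)}$. For $\lambda\le1$, these inequalities and Jensen's inequality yield

$$
\mathbb E\,\mathsf M(u_t)\le C+C\sqrt{1+\mathbb E\,\mathsf M(u_{t-1})} .
$$

Since $\mathsf M(u_0)\le C_0$, induction bounds $\mathbb E\,\mathsf M(u_t)$ uniformly in $t$, $N$ and $\lambda\le1$. Substituting this bound into (21) proves (c). ∎
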